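# BELLMAN CLOSURE CONTROLS THE DUAL APPROXIMATION ERROR FOR TOTAL-VARIATION UNCERTAINTY, BUT NOT FOR WASSERSTEIN UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-free robust reinforcement learning often uses two feature maps, one for the value function and one for the dual variable of the worst-case expectation. Existing guarantees carry a separate approximation error for each. We ask whether the first error controls the second. If $d$ clipped linear features are closed under the robust Bellman operator, is there a good dual feature map whose size is independent of the number of states?

For Q-learning with a total-variation ball of radius $\delta$, the answer is yes. Polynomials of degree $k$ in the value features achieve normalized dual error $\delta(1-\delta)/(1+k\sqrt\delta)^2$. This constant is exact: as $d\to\infty$, no $o(d^{k+1})$ features do better in the worst case, even if they are designed for the known model. The answer is also yes for policy evaluation when $\delta\le1/2$, and for deterministic policies the dual error can be made zero. For Wasserstein balls the answer is no. Three value features can be exactly closed while constant dual accuracy requires $\Omega(|\mathcal S|)$ features.

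## 1 INTRODUCTION

Distributionally robust reinforcement learning evaluates a policy against the worst transition model in a ball around the nominal one. Duality turns each worst-case expectation into a scalar maximization that can be estimated from nominal samples (Iyengar, 2005; Gao & Kleywegt, 2023). The maximizer varies with the state-action pair, so large problems require approximating it along with the value function.

Mandal, Murthy & Srikant (2025) do this with two linear feature maps. They study robust temporal-difference (TD) learning and Q-learning under total-variation (TV) and Wasserstein-$\ell$ uncertainty. Their bound has two terms that do not vanish with more data: a Bellman closure error $\epsilon_{\rm approx}$ and a dual error $\epsilon^{\rm dual}_{\rm approx}$. The first is inherited from non-robust Q-learning with clipped targets (Chen et al., 2023). The second depends on dual features whose choice is left open.

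Other work makes the same separation. Panaganti et al. (2022) assume approximate completeness and approximate dual realizability independently. Online and multi-agent methods also use a separate dual class (Ghosh et al., 2025; 2026), as does the later $\chi^2$ version of Mandal et al. Another approach avoids a dual class by fitting the transition model (Cheng et al., 2026; Huang et al., 2026). To our knowledge, no earlier work bounds the dual error in terms of the closure error, or determines the number of dual features needed under closure.

**Contributions.**

1. **Closure controls the TV dual.** For Q-learning, tensor powers of the value features make $\epsilon^{\rm dual}_{\rm approx}$ at most $288\,\epsilon_{\rm approx}/\gamma$ whenever $0<\epsilon_{\rm approx}<1$ (Theorem 1).
2. **The exact cost.** Under exact closure, normalized dual error $\epsilon$ costs $\Theta(d^k)$ features in the worst case, where $k=\lceil\sqrt{(1-\delta)/\epsilon}-1/\sqrt\delta\,\rceil$ (Theorem 2 and Corollary 1). The dual can thus need far more features than the value function.
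3. **Policy evaluation.** Under exact closure and $\delta\le1/2$, a state-independent number of dual features suffices for every policy. For deterministic policies, $9^d+1$ features give zero error (Theorem 3).
4. **No control for Wasserstein balls.** There the number of dual features needed is unbounded already for $d=3$ (Theorem 4).

Several of our tools are classical. The extremal polynomial is of Bernstein–Szegő type (see Borwein & Erdélyi, 1995). Theorem 2 adapts the pattern matrix method (Sherstov, 2011), and its square root has the same origin as the approximate degree of OR (Nisan & Szegedy, 1994). Klivans & Sherstov (2010) used approximate rank to rule out arbitrary linear features in supervised learning. Theorem 1(b) uses majority amplification of polynomials (Buhrman et al., 2007).

## 2 MODEL AND PRELIMINARIES

**Model.** The state space $\mathcal S$ and the action sets are finite. Action sets may depend on the state, since repeating actions recovers a common set. A pair $z=(s,a)$ has reward $R(z)\in[0,1]$ and nominal transition law $P_z$. The discount is $\gamma\in(0,1)$. Put $B=1/(1-\gamma)$, and let Clip denote truncation to $[-B,B]$.

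**Uncertainty sets.** Let $\sigma_z(V)$ be the least expectation of $V$ over the ball of radius $\delta$ around $P_z$, and write $\mathcal TV(z)=R(z)+\gamma\sigma_z(V)$. Duality gives $\sigma_z(V)=\max_\lambda F_z(\lambda;V)$, where

$$F_z(\lambda;V)=\delta\min V+\mathbb E_{S\sim P_z}\min\{V(S),\lambda\}-\delta\lambda\qquad(\text{TV},\ 0<\delta<1),$$

$$F_z(\lambda;V)=\mathbb E_{S\sim P_z}\min_y\{V(y)+\lambda\,\mathrm{dist}(S,y)^\ell\}-\lambda\delta^\ell\qquad(\text{Wasserstein-}\ell).$$

The maximum is over $\lambda\in\mathbb R$ for TV and over $\lambda\ge0$ for Wasserstein. Both expressions are concave on all of $\mathbb R$. Define $\mathrm{gap}_z(\lambda;V)=\sigma_z(V)-F_z(\lambda;V)$.

**Function approximation.** The features $\phi(z)\in\mathbb R^d$ span a function space $\mathcal W$, **which we assume contains the constants**. Let $\Pi$ be the orthogonal projection onto $\mathcal W$ in $L_2(D)$, where the data distribution $D$ has full support. In our counterexamples $D$ is the stationary law of the data chain. We normalize $\|\phi(z)\|_2\le1$ and write $\mu>0$ for the least eigenvalue of $\mathbb E_D\phi\phi^\top$.

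Q-learning and TD learning use the target classes

$$\mathcal V^*=\Big\{\max_a\mathrm{Clip}f(\cdot,a):f\in\mathcal W\Big\},\qquad \mathcal V^\pi=\Big\{\sum_a\pi(a|\cdot)\,\mathrm{Clip}f(\cdot,a):f\in\mathcal W\Big\}.$$

For either class $\mathcal V$ and dual features $\psi(z)\in\mathbb R^{n_\lambda}$, the errors of Mandal et al. are

$$\epsilon_{\rm approx}=\sup_{V\in\mathcal V}\|\mathrm{Clip}(\Pi\mathcal TV)-\mathcal TV\|_\infty,\qquad \epsilon^{\rm dual}_{\rm approx}=\sup_{V\in\mathcal V}\inf_\nu\max_z|\mathrm{gap}_z(\psi(z)^\top\nu;V)|.$$

They require $\|\psi(z)\|_2\le1$ and $\|\nu\|_2\le B_\nu$. Our upper bounds specify a radius $B_\nu$, and our dimension lower bounds allow every $\nu$. The *normalized* dual error is $\epsilon^{\rm dual}_{\rm approx}/(2B)$.

### 2.1 RELATING THE TWO ERRORS: CHALLENGES

Closure constrains the maximum of $F_z$, whereas the dual features must locate a near-maximizer. Pairs with equal maxima can have different maximizers, so a positive result must use closure at other targets. Counterexamples face the opposite difficulty. They must be closed at every clipped target, including arbitrarily steep ones, while keeping the maximizers complicated.

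## 3 DUAL APPROXIMATION UNDER BELLMAN CLOSURE

### 3.1 TOTAL VARIATION: ROBUST Q-LEARNING

For integers $k\ge0$, define

$$\Delta_k=\frac{\delta(1-\delta)}{(1+k\sqrt\delta)^2}.$$

**Theorem 1** (Closure controls the dual). *Let $\mathcal V=\mathcal V^*$, or $\mathcal V=\mathcal V^\pi$ with $\pi$ deterministic. Take the $d^k$ features $\psi=\phi^{\otimes k}$ and $B_\nu=5B(5/\sqrt\mu)^k$.*

*(a) If $\epsilon_{\rm approx}=0$, then $\epsilon^{\rm dual}_{\rm approx}\le2B\Delta_k$.*

*(b) Suppose $\epsilon_{\rm approx}<1$, $\epsilon\in(0,\delta)$ and $\epsilon\ge144\,\epsilon_{\rm approx}/(\gamma B)$. If $k\ge4\epsilon^{-1/2}\lceil\log_4(\delta/\epsilon)\rceil$, then $\epsilon^{\rm dual}_{\rm approx}\le2B\epsilon$.*

For $0<\epsilon_{\rm approx}<1$, taking $\epsilon=144\,\epsilon_{\rm approx}/(\gamma B)$ gives

$$\epsilon^{\rm dual}_{\rm approx}\le288\,\epsilon_{\rm approx}/\gamma.$$

If this $\epsilon$ is at least $\delta$, the constant dual $\lambda=\max V$ already gives the bound. The features do not depend on the unknown transition law.

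**Theorem 2** (Optimality). *Let $k\ge0$, $m\ge4/\Delta_k$ and $n\ge1$ be integers. There is a Q-learning instance with $d\le4mn$ and $\epsilon_{\rm approx}=0$ on which every dual feature map satisfies*

$$\frac{\epsilon^{\rm dual}_{\rm approx}}{2B}\ge\Delta_k-\frac3{m\Delta_k}-2\sqrt{\frac{n_\lambda+1}{n^{k+1}}}.$$

**Corollary 1** (Number of dual features). *Fix $\delta$ and $0<\epsilon<\delta(1-\delta)$. Over exactly closed Q-learning instances with at most $d$ features, the worst-case number of dual features needed for normalized error $\epsilon$ is*

$$\Theta(d^k)\quad\text{as }d\to\infty,\qquad k=\left\lceil\sqrt{\frac{1-\delta}{\epsilon}}-\frac1{\sqrt\delta}\right\rceil.$$

The obstruction also affects the value estimates. With the slow time-scale solved exactly, an outer step of the Q-learning algorithm of Mandal et al. maps $Q$ to

$$Q^+=\mathrm{Clip}\,\Pi\big[R+\gamma F(\psi^\top\nu;\max_aQ(\cdot,a))\big]$$

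for some $\|\nu\|_2\le B_\nu$.

**Corollary 2** (Value error). *In the construction of Theorem 2, take $m\ge12/\Delta_k^2$. Let $\|\psi(z)\|_2\le1$, in any dimension, and let $B_\nu\le\Delta_kn^{(k+1)/2}/4$. The reward and the restart law (Appendix D) can be chosen, keeping $\epsilon_{\rm approx}=0$, so that every $Q$ and every admissible $\nu$ satisfy*

$$\max\{\|Q-Q^{\rm rob,*}\|_\infty,\ \|Q^+-Q^{\rm rob,*}\|_\infty\}\ge\gamma\Delta_k/24.$$

### 3.2 TOTAL VARIATION: ROBUST TD LEARNING

**Theorem 3** (Policy evaluation). *Let $\mathcal V=\mathcal V^\pi$, $\delta\le1/2$ and $\epsilon_{\rm approx}=0$.*

*(a) If $\pi$ is deterministic, there are at most $9^d+1$ dual features, depending only on $\mathcal W$ and $\delta$, with $\epsilon^{\rm dual}_{\rm approx}=0$.*

*(b) For every $\pi$ and $\epsilon\in(0,1)$, there are at most $e(d+1)(8ed/\epsilon)^d$ dual features with $\epsilon^{\rm dual}_{\rm approx}\le2B\epsilon$.*

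*In both cases $B_\nu=3B\sqrt{n_\lambda}$ suffices.*

**Remark 1.** The features in (b) depend on the transition law, and functions of $\phi(z)$ alone cannot replace them. Part (a) has no analogue for Q-learning. Appendix G proves both statements.

### 3.3 WASSERSTEIN UNCERTAINTY

**Theorem 4** (Closure does not control the dual). *Let $\ell\ge1$ and $0<\delta^\ell\le1/4$, and let $N$ be a power of two. Each of the following exists with $d=3$, diameter at most one, and the property*

$$\epsilon^{\rm dual}_{\rm approx}\le B/50\quad\Longrightarrow\quad n_\lambda\ge3N/4-1:$$

*(a) a Q-learning instance with $4N$ states and $\epsilon_{\rm approx}=0$;*

*(b) a one-action instance with $O(N^2)$ states and $\epsilon_{\rm approx}$ below any prescribed positive number.*

## 4 KEY IDEAS AND PROOF OUTLINE

**Clipping exposes level sets.** A steep clipped linear function is a threshold. For greedy or deterministic targets, closure therefore makes $u(z)=(P_z(V>t)-\delta)_+$ linear in $\phi(z)$ for every level $t$. An optimal TV dual is $\min V$ plus the integral of $\mathbf 1\{u(z)>0\}$ over levels. Replacing this indicator by an extremal polynomial gives Theorem 1.

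**The backup can be a mean while the dual is a maximum.** Suppose the agent receives a random item from a list with probability $1-\delta$, and chooses an item with probability $\delta$. The adversary removes exactly the second outcome. The robust backup is then affine in the mean of the list, while an optimal dual is its maximum. The extremal polynomial's alternation points turn this into the sharp lower bound.

**Evaluation gives two-sided information.** The class $\mathcal V^\pi$ is closed under negation, so closure constrains both tails. For deterministic policies this leaves boundedly many patterns of optimal duals. For randomized policies it forces all next-feature laws to be dominated by one measure.

**Wasserstein closure hides marginal costs.** Two transport problems can move equal mass with the same budget at different marginal costs. Three features suffice to select among arbitrarily many such problems. We arrange their marginal costs in a Hadamard matrix.

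## 5 DISCUSSION

For TV Q-learning, a separate dual assumption is unnecessary, and its cost in features is now known exactly under exact closure. For Wasserstein uncertainty it is an additional assumption. Two limitations remain.

1. The lower bounds concern linear dual classes, which keep the dual objective concave in $\nu$. They are not sample-complexity lower bounds for all algorithms.
2. We do not know whether the dimensions in Theorem 3 are optimal. Randomized policies with approximate closure or $\delta>1/2$ also remain open.

## REFERENCES

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- H. Buhrman, I. Newman, H. Röhrig and R. de Wolf. Robust polynomials and quantum algorithms. *Theory Comput. Syst.*, 2007.
- Z. Chen, J.-P. Clarke and S. T. Maguluri. Target network and truncation overcome the deadly triad in Q-learning. *SIAM J. Math. Data Sci.*, 2023.
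- H. Cheng, L. Kang, J. Z. Yang and C. Zhong. Least squares for robust value function learning. arXiv:2612.39376, 2026.
- R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*, 2023.
- D. Ghosh, G. K. Atia and Y. Wang. Online robust reinforcement learning with general function approximation. arXiv:2512.18957, 2025.
- D. Ghosh, G. K. Atia and Y. Wang. Interactive distributionally robust multi-agent learning with general function approximation. arXiv:2609.32048, 2026.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- K. Huang, L. Kang, H. Shu and J. Ying. Robust actor-critic learning under transport and divergence uncertainty. arXiv:2611.22759, 2026.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Comput. Complexity*, 2010.
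- S. Mandal, Y. Murthy and R. Srikant. Finite-time bounds for distributionally robust TD learning with linear function approximation. arXiv:2510.01721, 2025. A later version treats $\chi^2$ uncertainty under a new title.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- K. Panaganti, Z. Xu, D. Kalathil and M. Ghavamzadeh. Robust reinforcement learning using offline data. *NeurIPS*, 2022.
- A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

# A CONTENTS

Appendix B collects facts about the TV dual. Appendices C–F prove Theorems 1–4 in order, and Appendix G proves Remark 1. Throughout, $L=1-\delta$.

# B PROPERTIES OF THE TV UNCERTAINTY SET

Let $v_0=\min V$, $v_1=\max V$ and $H_t=\{V>t\}$. For $H\subseteq\mathcal S$, put $u_H(z)=(P_z(H)-\delta)_+$. Every law in the ball gives $H_t$ mass at least $u_{H_t}(z)$. Moving the top $\delta$ of the mass to a minimizer of $V$ attains equality for all $t\ge v_0$. Hence

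$$\sigma_z(V)=v_0+\int_{v_0}^{v_1}u_{H_t}(z)\,dt=\delta v_0+\int_0^{1-\delta}V_z^{-1}(r)\,dr,\tag{1}$$

where $V_z^{-1}$ is the quantile function of $V$ under $P_z$.

Define the function

$$g(p,q)=(p-\delta)_+-p\min(q,1)-(1-p)\min(q,0)+\delta q,$$

which is convex in $q$. If $V=c+b\mathbf 1_H$ on the support of $P_z$, with $b>0$, then $\mathrm{gap}_z(c+bq;V)=b\,g(P_z(H),q)$. For $q\ge0$,

$$g(\delta+x,q)=\max\{x(1-q),\,\delta(q-1)\}\ \ (x\ge0),\qquad g(p,q)\le g(0,q)=\delta q\ \ (p\le\delta).\tag{2}$$

For $q<0$, we have $g(p,q)\ge L|q|$.

**Lemma 1** (Superposition). *If $\lambda=v_0+\int_{v_0}^{v_1}q_t\,dt$, then*

$$0\le\mathrm{gap}_z(\lambda;V)\le\int_{v_0}^{v_1}g(P_z(H_t),q_t)\,dt.$$

*Proof.* Since $V=v_0+\int\mathbf 1_{H_t}dt$, we have $\min(V,\lambda)\ge v_0+\int\min(\mathbf 1_{H_t},q_t)\,dt$. Substitute this into $F_z$ and use (1). Nonnegativity is weak duality. ∎

**Lemma 2** (Exact closure). *If $\epsilon_{\rm approx}=0$, then $z\mapsto\sigma_z(V)$ lies in $\mathcal W$ for every $V\in\mathcal V$.*

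*Proof.* Let $f=\mathcal TV$ and $h=\Pi f$, so that $\mathrm{Clip}\,h=f$. Then $(h-f)h\ge0$, with strict inequality wherever $h\ne f$. Its $D$-mean is zero by orthogonality, so $f=h\in\mathcal W$. Taking $V=0$ shows $R\in\mathcal W$. Subtract $R$ and divide by $\gamma$. ∎

**Lemma 3** (Level sets). *Let $\mathcal V$ be as in Theorem 1, $V\in\mathcal V$, and $H=H_t$ with $v_0\le t<v_1$. Put $\eta=\epsilon_{\rm approx}/(\gamma B)$. If $\epsilon_{\rm approx}<1$ and $\eta<2\delta$, then $u_H$ is within $\eta$ of $\mathcal W$ in sup norm. For deterministic $\pi$, so is $u_{H^c}$.*

*Proof.* Let $f\in\mathcal W$ define $V$. Increase $t$ slightly, without changing $H$, so that it is not a value of $f$. For large $M$, the function $M(f-t)\in\mathcal W$ defines the target $V_H=B(2\mathbf 1_H-1)$. By (1),

$$\mathcal TV_H-\mathcal T(-B)=2\gamma B\,u_H.$$

Both backups take values in $[-B+1,\,B-2\gamma B\delta]$. Their clipped projections therefore lie strictly inside $(-B,B)$, so the clip is inactive. Each backup is thus within $\epsilon_{\rm approx}$ of $\mathcal W$, which proves the first claim. For deterministic $\pi$, the same argument applies to $-V_H\in\mathcal V^\pi$. ∎

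# C PROOF OF THEOREM 1

## C.1 EXACT CLOSURE

Put $\tau=\delta^{-1/2}$ and $\Delta=\Delta_k=L/(k+\tau)^2$. For $\vartheta\in[0,\pi/2]$, set

$$x=L\sin^2\vartheta,\qquad h=e^{ik\vartheta}(\cos\vartheta+i\tau\sin\vartheta),$$

so that $|h|^2=1+x/\delta$. The ratio

$$\frac{\operatorname{Im}h}{\sin\vartheta}=\frac{\sin k\vartheta}{\sin\vartheta}\cos\vartheta+\tau\cos k\vartheta$$

is a polynomial in $\cos\vartheta$ of degree $k$ and of the same parity as $k$. Its modulus is at most $k+\tau$, with equality at $\vartheta=0$. Therefore

$$q_k(x)=1+\frac\Delta\delta-\left(\frac{\operatorname{Im}h}{(k+\tau)\sin\vartheta}\right)^2$$

is a polynomial of degree at most $k$ in $x$, and $0<q_k\le2$ on $[0,L]$. Using $|h|^2=1+x/\delta$, we obtain

$$\delta q_k(0)=\Delta,\qquad x(1-q_k)=\Delta\big(1-(\operatorname{Re}h)^2\big),\qquad\delta(q_k-1)=\Delta\Big(1-\frac{\delta(\operatorname{Im}h)^2}{x}\Big).\tag{3}$$

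By (2), $g(p,q_k((p-\delta)_+))\le\Delta$ for every $p\in[0,1]$. Now define

$$\lambda_z=v_0+\int_{v_0}^{v_1}q_k(u_{H_t}(z))\,dt.$$

By Lemma 3, $\lambda_z$ is a polynomial of degree at most $k$ in $\phi(z)$. Since $1\in\mathcal W$, it is linear in $\phi(z)^{\otimes k}$. Lemma 1 bounds its gap by $\Delta(v_1-v_0)\le2B\Delta$.

## C.2 APPROXIMATE CLOSURE

Let $j=\lceil2/\sqrt\epsilon\,\rceil$ and $r=\lceil\log_4(\delta/\epsilon)\rceil$. Since $j\le3/\sqrt\epsilon$ and $\eta\le\epsilon/144$, we have $j^2\eta\le1/16$.

Define the Fejér polynomial $K$, of degree $j-1$, by

$$K(\sin^2\vartheta)=\left(\frac{\sin j\vartheta}{j\sin\vartheta}\right)^2=\frac1{j^2}\sum_{l,l'=1}^j\cos\big(2(l-l')\vartheta\big).$$

On $[0,1]$, the first expression gives $0\le K(y)\le\min\{1,1/(j^2y)\}$. The second gives $1-K(y)\le2yj^{-2}\sum_{l,l'}(l-l')^2\le j^2y$. Put

$$\tilde q(y)=\Pr[\mathrm{Binomial}(2r,K(y))\le r].$$

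This polynomial has degree at most $2r(j-1)\le k$ and maps $[0,1]$ into itself.

For a level set $H$, take $\hat u\in\mathcal W$ from Lemma 3 and let $y=(\hat u+\eta)/2$. Then $u_H/2\le y\le u_H/2+\eta\le1$. Consider a pair $z$.

- If $u_H(z)=0$, then $1-K(y)\le1/16$. Hence $\tilde q(y)\le\binom{2r}{r}16^{-r}\le4^{-r}$, and (2) gives $g\le\delta4^{-r}\le\epsilon$.
- If $u_H(z)>0$, Markov's inequality gives $1-\tilde q(y)\le2K(y)\le4/(j^2u_H(z))$. Then (2) gives $g\le4/j^2\le\epsilon$.

Integrating over levels and applying Lemma 1 proves (b).

## C.3 THE PARAMETER NORM

At each level we used a polynomial of degree at most $k$, bounded by 2 on $[-1,1]$, evaluated at a function $\phi^\top w$ with $|\phi^\top w|\le1$. That function is $2u_H/L-1$ in (a) and $2y-1$ in (b). Both $w$ and the parameter of the constant 1 have norm at most $\mu^{-1/2}$.

Bernstein's growth inequality bounds such a polynomial by $2(1+\sqrt2)^k$ on the complex unit circle. By Cauchy's estimate, its coefficients have absolute sum at most $2(k+1)(1+\sqrt2)^k\le2\cdot5^k$. Hence $\|\nu\|_2\le(B+4B\cdot5^k)\mu^{-k/2}\le B_\nu$. ∎

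# D PROOF OF THEOREM 2 AND ITS COROLLARIES

## D.1 THE INSTANCE

A *symbol* is an element of $[m]\times[n]\times\{0,1\}$. A *list* $J=(I,b)\in[n]^m\times\{0,1\}^m$ consists of the $m$ symbols $(l,I_l,b_l)$. There are three kinds of states:

- a forced state $o_\alpha$ for each symbol $\alpha$, whose only action is $\alpha$;
- a choice state $c_J$ for each list, whose actions are the symbols of $J$;
- a start state $s_J$ for each list, with one action.

From $s_J$, the chain moves to $c_J$ with probability $\delta$, and to each $o_\alpha$ with $\alpha\in J$ with probability $L/m$. All other pairs move according to a common *restart law* with full support. Under uniform actions the chain is irreducible and aperiodic.

Let $\mathcal W$ consist of the functions

$$f(o_\alpha,\alpha)=f(c_J,\alpha)=\theta_\alpha,\qquad f(s_J)=\frac1m\sum_{\alpha\in J}\theta'_\alpha.$$

It contains the constants and has dimension at most $4mn$. Let $R$ be any reward in $\mathcal W$.

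Every $V\in\mathcal V^*$ satisfies $V(c_J)=\max_{\alpha\in J}V(o_\alpha)$. Thus (1) gives

$$\sigma_{s_J}(V)=\delta\min V+\frac Lm\sum_{\alpha\in J}V(o_\alpha).$$

At all remaining pairs, $\sigma_z(V)$ takes one common value. So $\mathcal TV\in\mathcal W$, and since $|\mathcal TV|\le B$, we have $\epsilon_{\rm approx}=0$.

For $w\in\{0,1\}^{m\times n}$, call a symbol $(l,i,b')$ *good* if $b'\ne w_{l,i}$. The list $(I,b)$ has $|b\oplus w_I|$ good symbols, where $w_I=(w_{l,I_l})_l$ and $|\cdot|$ is Hamming weight. Let $H_w$ be the set of forced and choice states that have a good action. Then $V_w=B(2\mathbf 1_{H_w}-1)\in\mathcal V^*$, and

$$p_w(J):=P_{s_J}(H_w)=\begin{cases}0,&b=w_I,\\ \delta+L|b\oplus w_I|/m,&\text{otherwise.}\end{cases}$$

## D.2 A CERTIFICATE FROM THE ALTERNATION POINTS

The argument $\Theta(\vartheta)$ of $h$ increases from $0$ to $(k+1)\pi/2$, with $\Theta'=k+\tau/|h|^2\le k+\tau$.

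Consider the angles for which $m\sin^2\vartheta$ is an integer. Adjacent ones satisfy

$$1/m=\sin(\vartheta'-\vartheta)\sin(\vartheta'+\vartheta)\ge\sin^2(\vartheta'-\vartheta),$$

so they are at most $\pi/(2\sqrt m)$ apart. Put $\kappa=(k+\tau)\pi/(2\sqrt m)$. Then $\kappa<\pi/4$ and $\kappa^2\le3/(m\Delta)$. Hence there are integers $0=t_0<\dots<t_{k+1}\le m$ such that $|\Theta-j\pi/2|\le\kappa$ at $x_j=Lt_j/m$.

Define

$$A_0(q)=\delta q,\qquad A_j(q)=x_j(1-q)\ \ (j\text{ odd}),\qquad A_j(q)=\delta(q-1)\ \ (j\ge2\text{ even}).$$

By (2) and convexity, $g(p_w(J),q)\ge A_j(q)$ for all real $q$ whenever $J$ has $t_j$ good symbols. Moreover, (3) gives

$$A_j(q_k(x_j))\ge\Delta-\kappa^2\qquad\text{for all }j.\tag{4}$$

This is immediate for $j=0$. For odd $j$, use $(\operatorname{Re}h)^2\le\kappa^2/\delta$ and $\Delta\le\delta$. For even $j\ge2$, the shortfall from $\Delta$ is at most $(\Delta+\delta\Delta/x_j)\kappa^2$. The point where $\Theta=\pi/2$ satisfies $x(1-q_k)=\Delta$ and lies to the left of $x_j$, so $x_j\ge\Delta$. Since $\Delta+\delta\le1$, (4) follows.

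Write the slope of $A_j$ as $(-1)^j\beta_j$, with $0<\beta_j\le1$. Choose probabilities

$$\rho_j\propto\Big(\beta_j\prod_{i\ne j}|t_j-t_i|\Big)^{-1},\qquad\text{and put}\qquad\omega_j=(-1)^j\beta_j\rho_j.$$

The $\omega_j$ are proportional to the weights of a divided difference of order $k+1$. They therefore annihilate polynomials of degree at most $k$. Also $\sum_j|\omega_j|\le1$.

Let $\xi_w$ be the law of the list $(I,w_I\oplus y)$, where $I$ is uniform, $j\sim\rho$, and $y\in\{0,1\}^m$ is uniform of weight $t_j$. For a real matrix $q(w,J)$, define, with $w$ uniform,

$$\Lambda(q)=\sum_j\omega_j\,\mathbb E\big[q(w,(I,w_I\oplus y))\,\big|\,|y|=t_j\big].$$

Expand each $A_j$ around $q_k(x_j)$. Using (4) and $\sum_j\omega_jq_k(x_j)=0$, we get

$$\mathbb E_w\mathbb E_{J\sim\xi_w}\,g(p_w(J),q(w,J))\ge\Delta-\frac3{m\Delta}+\Lambda(q).\tag{5}$$

## D.3 FROM POLYNOMIALS TO ARBITRARY FEATURES

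The next lemma is the spectral estimate of the pattern matrix method (Sherstov, 2011). We include its proof. Norms are taken under uniform probability measures.

**Lemma 4.** *If $q(w,J)=f_1(w)f_2(J)$, then $|\Lambda(q)|\le n^{-(k+1)/2}\|f_1\|_2\|f_2\|_2$.*

*Proof.* For $T\subseteq[m]$, let $\chi_T(y)=(-1)^{\sum_{l\in T}y_l}$ and $\hat\omega(T)=\sum_j\omega_j\mathbb E[\chi_T(y)\mid|y|=t_j]$. The conditional expectation is a polynomial in $t_j$ of degree at most $|T|$ (Minsky & Papert, 1969). Thus $\hat\omega(T)=0$ for $|T|\le k$, and always $|\hat\omega(T)|\le1$.

Expand $f_2(I,\cdot)$ in characters and put $T_I=\{(l,I_l):l\in T\}$. Then

$$\Lambda(q)=\mathbb E_I\sum_{|T|>k}\hat\omega(T)\,\hat f_2(I,T)\,\hat f_1(T_I).$$

A given subset of $[m]\times[n]$ can equal $T_I$ for at most one $T$, and does so with probability at most $n^{-|T|}$. Hence $\mathbb E_I\sum_{|T|>k}\hat f_1(T_I)^2\le n^{-(k+1)}\|f_1\|_2^2$. Cauchy–Schwarz and Parseval finish the proof. ∎

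*Proof of Theorem 2.* We may assume $\epsilon^{\rm dual}_{\rm approx}/(2B)<\Delta$. Take any $\epsilon'$ strictly between these numbers. For each $w$, choose $\nu_w$ with gap at most $2B\epsilon'$ for the target $V_w$. The matrix

$$q(w,J)=\frac{\psi(s_J)^\top\nu_w+B}{2B}$$

has rank at most $n_\lambda+1$, and $g(p_w(J),q(w,J))\le\epsilon'<\delta L$. By (2) and the bound for negative $q$, its entries lie in $[-1,2]$. Its singular values, in the normalized inner products, therefore sum to at most $2\sqrt{n_\lambda+1}$. Lemma 4 gives $|\Lambda(q)|\le2\sqrt{(n_\lambda+1)/n^{k+1}}$. Apply (5) and let $\epsilon'$ decrease. ∎

*Proof of Corollary 1.* The stated $k$ satisfies $\Delta_k\le\epsilon<\Delta_{k-1}$. Theorem 1(a) gives the upper bound. For the lower bound, apply Theorem 2 with $k-1$ in place of $k$. Fix $m\ge4/\Delta_{k-1}$ with $3/(m\Delta_{k-1})<\Delta_{k-1}-\epsilon$, and take $n=\lfloor d/(4m)\rfloor$. ∎

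*Proof of Corollary 2.* For each $w$, give reward 1 to good actions and 0 to all other pairs. Let the restart law be the equal mixture of the uniform law and $\xi_w$, viewed as a law on start states. The optimal value $V_w^*$ equals $C_w+\mathbf 1_{H_w}$ on forced and choice states, for some constant $C_w$. Thus $\mathrm{gap}_{s_J}(\lambda;V_w^*)=g(p_w(J),\lambda-C_w)$.

Let $\nu_w$ minimize the $\xi_w$-average of this gap over the ball, and put $q(w,J)=\psi(s_J)^\top\nu_w-C_w$. The functional $\Lambda$ vanishes on functions of $w$ alone. Applying Lemma 4 to each coordinate, and then Cauchy–Schwarz, gives $|\Lambda(q)|\le B_\nu n^{-(k+1)/2}\le\Delta/4$. By (5), some $w$ has $\xi_w$-average gap at least $\Delta/2$ for every admissible $\nu$. Fix this $w$.

A start state is always followed by a non-start state. Non-start states therefore have stationary mass at least $1/2$, which gives $D\ge\xi_w/4$. Suppose $\|Q-Q^{\rm rob,*}\|_\infty<\gamma\Delta/24$. The projection $\Pi$ preserves $D$-means, gaps are nonnegative, and $F$ is 2-Lipschitz in $V$. Hence the $D$-mean of $Q^{\rm rob,*}$ minus the unclipped update is at least

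$$\gamma\Delta/8-2\gamma\Delta/24=\gamma\Delta/24.$$

Some pair has at least this deficit. Since $Q^{\rm rob,*}\ge0$, its deficit remains at least $\gamma\Delta/24$ after clipping. ∎

# E PROOF OF THEOREM 3

## E.1 DETERMINISTIC POLICIES

For each $z$, consider three affine functions of $(u,v)\in\mathcal W^2$:

$$u(z),\qquad v(z),\qquad u(z)+v(z)-(1-2\delta).$$

Let $\mathcal X$ be the set of $(u,v)$ at which, for every $z$, one of the three vanishes. For each level set $H$, Lemma 3 gives $(u_H,u_{H^c})\in\mathcal W^2$. This point lies in $\mathcal X$: the three cases are $P_z(H)\le\delta$, $P_z(H)\ge1-\delta$, and the range in between.

Call an affine subspace *resolved* if, for every $z$, one of the three functions vanishes identically on it. We claim that for every affine subspace $A$ of dimension $r$, the set $\mathcal X\cap A$ is covered by at most $3^r$ resolved subspaces. If $A$ is resolved, this is clear. Otherwise choose $z$ for which none of the three functions vanishes identically on $A$. Their zero sets in $A$ cover $\mathcal X\cap A$, and each is empty or has dimension $r-1$. The claim follows by induction.

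Cover $\mathcal X$ by at most $9^d$ resolved subspaces. For each such $A$, set $\psi_A(z)=0$ if $u(z)$ vanishes identically on $A$, and $\psi_A(z)=1$ otherwise.

Suppose $(u_H,u_{H^c})\in A$. If $\psi_A(z)=0$, then $P_z(H)\le\delta$. If $\psi_A(z)=1$, then one of the other two functions vanishes, and $\delta\le1/2$ forces $P_z(H)\ge\delta$. In both cases $g(P_z(H),\psi_A(z))=0$.

By Lemma 1, every target has an optimal dual in the span of 1 and the $\psi_A$. Its coefficients have absolute sum at most $3B$. Dividing the features by $\sqrt{n_\lambda}$ gives the stated normalization. ∎

## E.2 RANDOMIZED POLICIES

Let $X$ be the set of distinct feature vectors, and view $\mathcal W$ as a space of functions on $X$. Let $\pi_s$ be the law of $\phi(s,a)$ under $a\sim\pi(\cdot|s)$. The nominal law of the next feature is $M_z=\sum_sP_z(s)\pi_s$.

**Lemma 5** (Domination). *There is a probability measure $\bar M$ on $X$ with $M_z\le2d\,\bar M$ for every $z$.*

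*Proof.* Since $-\mathcal V^\pi=\mathcal V^\pi$, Lemma 2 shows that

$$G_z(V):=\sigma_z(V)-\sigma_z(-V)-\delta(\min V+\max V)$$

lies in $\mathcal W$ as a function of $z$, for every $V\in\mathcal V^\pi$. By (1),

$$G_z(V)=\int_0^1\big(\mathbf 1_{\{r<1-\delta\}}+\mathbf 1_{\{r>\delta\}}\big)V_z^{-1}(r)\,dr.$$

Because $\delta\le1/2$, the weight lies in $[1,2]$ almost everywhere.

Fix $x\in X$. A generic $f\in\mathcal W$ is injective on $X$. After shifting and scaling, $f(x)=0$ and $|f|\ge B+1$ elsewhere on $X$. Then $\mathrm{Clip}(f+1)=\mathrm{Clip}f+\mathbf 1_{\{x\}}$, so the corresponding targets satisfy $V'(s)=V(s)+\pi_s(x)$. Their quantile functions differ by a nonnegative function with integral $M_z(x)$. Consequently $f_x(z):=G_z(V')-G_z(V)$ satisfies

$$f_x\in\mathcal W,\qquad M_z(x)\le f_x(z)\le2M_z(x).$$

Choose $z_1,\dots,z_d$ maximizing $|\det(\phi(z_1),\dots,\phi(z_d))|$. This is a barycentric spanner (Awerbuch & Kleinberg, 2008): by Cramer's rule, every $\phi(z)$ is a combination of these vectors with coefficients in $[-1,1]$. Hence

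$$M_z(x)\le f_x(z)\le\sum_if_x(z_i)\le2\sum_iM_{z_i}(x).$$

Take $\bar M=d^{-1}\sum_iM_{z_i}$. ∎

Haussler (1995) proved that a $[0,1]$-valued class of pseudo-dimension at most $d$ has $r$-packing number at most $e(d+1)(2e/r)^d$ in $L_1$ of any probability measure. The class $\mathrm{Clip}\,\mathcal W$ has pseudo-dimension at most $d$, being a monotone image of a $d$-dimensional space. It therefore contains an $L_1(\bar M)$-net of radius $2B\epsilon/(4d)$ and size at most $e(d+1)(8ed/\epsilon)^d$.

Assign one dual feature to each net element, namely an optimal dual $z\mapsto\lambda_z^*\in[-B,B]$ for its target. By Lemma 5, every $V\in\mathcal V^\pi$ has a net target $V'$ with $\mathbb E_{P_z}|V-V'|\le B\epsilon$ for all $z$. The term $\delta\min V$ cancels in the gap, and the rest of $F_z$ changes by at most $\mathbb E_{P_z}|V-V'|$, uniformly in $\lambda$. So the optimal dual for $V'$ has gap at most $2B\epsilon$ for $V$. Dividing the features by $B\sqrt{n_\lambda}$ gives the normalization. ∎

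# F PROOF OF THEOREM 4

**Lemma 6** (Three features select any finite family of sets). *Let $G_1,\dots,G_N\subseteq\mathcal S$. Let the actions at $s$ be the even integers in $[0,2N]$, together with $2i-1$ for each $i$ such that $s\in G_i$. Let $\mathcal W$ be the polynomials of degree at most two in the action. Then every $V\in\mathcal V^*$ equals $c+b\mathbf 1_{G_i}$ for some $i$, $c$ and $b\ge0$. Moreover, $B(2\mathbf 1_{G_i}-1)\in\mathcal V^*$ for every $i$.*

*Proof.* Let $c$ be the maximum of $f\in\mathcal W$ over the even actions. If $f$ is convex, no action exceeds $c$. If $f$ is concave, $\{f>c\}$ is an interval containing no even action, so it contains at most one odd action. This gives the stated form, and clipping preserves it. For the last claim, take $f(a)=B-2B(a-2i+1)^2$. ∎

**Part (a).** Let $\mathsf H\in\{\pm1\}^{N\times N}$ be a Hadamard matrix. The states form $N$ blocks $\{x_j,y_j,t_j^+,t_j^-\}$. In units of $2\delta^\ell$, set the costs $\mathrm{dist}^\ell$ to be

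- $1$ between $x_j$ and $t_j^+$;
- $4/3$ between $t_j^-$ and each of $x_j,y_j$;
- $2$ between all other distinct states.

All nonzero distances are at most one and within a factor two of each other, so this defines a metric.

Let $G_i$ be the complement of $\{t_j^{\mathsf H_{ij}}:j\in[N]\}$, and use the actions and features of Lemma 6. Action $a$ leads to a uniform state of block $j=\max\{1,\lceil a/2\rceil\}$. Rewards are zero. Under uniform actions the chain is irreducible and aperiodic.

Take $V=\mathbf 1_{G_i}$ and a pair leading to block $j$. With $r=2\delta^\ell\lambda\ge0$,

$$F=\begin{cases}\frac14\big[\min(1,r)+2\min(1,2r)\big]-\frac r2,&\mathsf H_{ij}=+1,\\[1mm] \frac14\big[2\min(1,\tfrac43r)+\min(1,2r)\big]-\frac r2,&\mathsf H_{ij}=-1.\end{cases}$$

The first function peaks at $r=1/2$, with one-sided slopes $3/4$ and $-1/4$. The second peaks at $r=3/4$, with slopes $1/6$ and $-1/2$. Both maxima equal $3/8$. By Lemma 6, every backup is therefore constant in $z$, and $\epsilon_{\rm approx}=0$.

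The maximizer is $r^*_{ij}=(5-\mathsf H_{ij})/8$. By concavity, for all real $r$,

$$\mathrm{gap}\ge|r-r_{ij}^*|/6.\tag{6}$$

For the target $B(2\mathbf 1_{G_i}-1)$, both the dual variable and the gap scale by $2B$.

Suppose $\epsilon^{\rm dual}_{\rm approx}\le B/50$, and fix one pair leading to each block. The rescaled dual values form a matrix $(r_{ij})$ of rank at most $n_\lambda$, with normalized gaps at most $1/99$. By (6), $|r_{ij}-r^*_{ij}|\le1/16$. So $\mathsf M=(5-8r_{ij})$ has rank at most $n_\lambda+1$ and is entrywise within $1/2$ of $\mathsf H$. All singular values of $\mathsf H$ equal $\sqrt N$, so the Eckart–Young theorem gives

$$N(N-n_\lambda-1)\le\|\mathsf M-\mathsf H\|_F^2\le N^2/4.$$

**Part (b).** Replace each state $s$ by a cluster of one-action states $(s,a)$. Here $a$ is an even integer in $[0,2N]$, or $a=2i-1$ with $s\notin G_i$. Keep the costs between clusters, and set $\mathrm{dist}^\ell=\zeta$ within each cluster. This is a metric for small $\zeta>0$. From $(s,a)$, draw $s'$ as in part (a), and then a uniform member of its cluster. Again let $\mathcal W$ be the quadratics in $a$.

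Apply Lemma 6 to $-f$ and the sets $G_i^c$. The cluster minimum $\underline V(s)=\min_aV(s,a)$ of every target then has the form $c+b\mathbf 1_{G_i}$ with $b\ge0$, and every $B(2\mathbf 1_{G_i}-1)$ occurs. For all real $\lambda$, the new objective differs by at most $\zeta|\lambda|$ from the objective of part (a) at $\underline V$.

Maximizers lie in $[0,2B/\delta^\ell]$, because $F(0)\ge-B$ and $F(\lambda)\le B-\lambda\delta^\ell$. Every backup is therefore within $2B\zeta/\delta^\ell$ of a constant. Since $\Pi$ does not depend on $\zeta$, we have $\epsilon_{\rm approx}\to0$ as $\zeta\to0$.

Inequality (6) now holds up to an error $O(\zeta)(1+|r|)$. For small $\zeta$, a normalized gap of at most $1/99$ still forces $|r-r^*_{ij}|\le1/16$. The rank argument is unchanged. ∎

# G REMAINING PROOFS

**Randomized policies need more than functions of $\phi$.** Let $\delta\le1/4$. Take four states labelled by $Y\in\{0,\frac12,\frac34,1\}$, two actions, zero rewards, and $\pi(1|s)=\frac14+\frac12Y(s)$. Let $\phi(s,a)$ be the indicator vector of the action. Then every target is affine in $Y$, and $Y$ itself is a target.

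Consider two transition laws:

- the first has mass $2\delta$ at $3/4$ and the rest at $0$;
- the second has mass $\delta/2$ at $1$, mass $2\delta$ at $1/2$, and the rest at $0$.

Both have mean $3\delta/2$. For both, the top $\delta$ of the mass contributes $3\delta/4$ to the mean and the bottom $\delta$ contributes zero. By (1), they give equal backups for every target. Use the second law for one action at state $0$, and the first law everywhere else. Then $\epsilon_{\rm approx}=0$.

For $V=Y$, the two laws have gaps at least $\delta|\lambda-3/4|$ and $(\delta/2)|\lambda-1/2|$. Both laws occur at pairs with the same feature vector. Every dual that is a function of $\phi(z)$ therefore has gap at least $\delta/12$ at some pair.

**Zero dual error can require unboundedly many features in TV Q-learning.** Let the states be the subsets of $[N]$, with $N\ge2$ and zero rewards. Apply Lemma 6 with $G_i=\{s:i\in s\}$. Under action $a$, include each $i$ in the next state independently. The inclusion probability is $0$ if $a=2i$, and $\delta+L(a-2i)^2/(2N+1)^2$ otherwise.

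Then $u_{G_i}=L(a-2i)^2/(2N+1)^2$ lies in $\mathcal W$, so $\epsilon_{\rm approx}=0$ with $d=3$. For the target $B(2\mathbf 1_{G_i}-1)$ and action $2j$, the unique optimal dual is $-B+2B\,\mathbf 1\{i\ne j\}$. This matrix has rank at least $N-1$, so zero dual error requires $n_\lambda\ge N-1$. ∎
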